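# Learning to Bargain: Convergence and Equilibrium Selection of Gradient Dynamics in First-Price Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

Gradient methods find equilibria of combinatorial auctions in experiments, but it has been unclear why they converge and which equilibrium they select. Bichler et al. (2020) conjectured that they select the payoff-dominant one. We study both questions for natural gradient ascent in first-price combinatorial auctions with softmax-smoothed allocations, for any number of bidders and items and arbitrary complementarities. Under complete information, the smoothed auction has exactly one pure equilibrium, and learning converges to it exponentially fast from all initial bids. As the smoothing vanishes, this equilibrium becomes efficient and its payoffs maximize the Nash product over the core. The selection extends to finite correlated priors under which each bidder knows her efficient bundle, with the Harsanyi-Selten product in place of the Nash product. A pseudogradient variant that only uses win-or-lose feedback reaches the same limit from every starting point, also with a continuum of types. In the split-award auction that motivated the conjecture, the limit is the payoff-dominant Bayes-Nash equilibrium. With three bidders payoff dominance can fail, and with seven bidders Euclidean gradient ascent can fail to converge from almost every starting point.

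*Key words:* equilibrium learning, combinatorial auctions, equilibrium selection, Nash bargaining

## 1. Introduction

First-price combinatorial auctions have many equilibria. Bidders can fail to coordinate on complementary bundles, and winners can divide the cost of outbidding a rival in a continuum of ways. Even the truthful equilibria of Bernheim and Whinston (1986) leave the entire bidder-optimal frontier of the core as a prediction.

Bichler et al. (2020) introduced Neural Pseudogradient Ascent (NPGA), in which bidders follow the gradients of smoothed utilities. In a split-award auction with an inefficient equilibrium and a continuum of efficient ones, NPGA repeatedly approached the equilibrium that bidders like best. The authors conjectured that pure Bayes-Nash equilibria (BNE) of auctions have large basins of attraction, and that gradient dynamics are likely to find the payoff-dominant one.

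Convergence theorems have since been proved for single-item and unit-demand auctions. To our knowledge, none covers gradient learning in general combinatorial auctions, even under complete information, and none explains the selection.

### 1.1. Contributions

We identify the selection principle for natural gradient ascent. Each bidder learns to demand the same profit on every bundle, and these profits maximize the Nash product over the core. We call the resulting bids the *bargaining profile* $\beta^*$.

Theorem 1 proves uniqueness of the smoothed equilibrium and global convergence to it, for all valuations under complete information. Theorem 2 treats the exact natural gradient of the Bayesian game for finite priors under which each bidder knows her efficient bundle. Its basin of attraction contains every profile at which the efficient allocation wins strictly, including truthful bidding. Theorem 3 gives a discrete-time pseudogradient method that converges globally, at a polynomial rate, for every bounded prior. It works in the unsmoothed auction as well.

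We then test the conjecture against this principle. Its prediction is correct for two bidders under complete information and in the Bayesian split-award auction. It fails for three bidders. We also give an auction whose unique smoothed equilibrium is unstable under Euclidean gradient ascent.

The results have two limits. They concern softmax smoothing and natural gradients, whereas NPGA uses Gaussian parameter noise and Adam. They also give no equilibrium guarantee when bidders are uncertain about their efficient bundles. There the method of Theorem 3 still converges, but its limit need not be a BNE.

### 1.2. Outline

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 derives the dynamics and Section 5 proves convergence. Section 6 examines the selected equilibrium, and Section 7 concludes.

## 2. Preliminaries

There are $n$ bidders. Bidder $i$ bids on a finite set $\mathcal K_i$ of nonempty bundles. The feasible allocations form a set $X\subseteq\prod_i(\mathcal K_i\cup\{\emptyset\})$. We assume only that $X$ contains the empty allocation and that each bundle in $\mathcal K_i$ is given to $i$ by some allocation. An allocation $x$ *leaves out* $i$ if $x_i=\emptyset$.

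Valuations $v_i$ and bids $b_i$ are vectors in $\mathbb R^{\mathcal K_i}$, and $m_i=v_i-b_i$ is the vector of *margins*. All three are zero at $\emptyset$. We write $v(x)=\sum_i v_i(x_i)$, and likewise $b(x)$ and $m(x)$. Bidder $i$ earns $m_i(x_i)$. The *exact auction* maximizes $b(x)$, with a fixed rule for ties. (If the seller may reject any bid, a negative bid amounts to no bid.) The *smoothed auction* with parameter $\sigma>0$ draws $x$ with probability proportional to $e^{b(x)/\sigma}$.

The *state* $v=(v_1,\dots,v_n)$ is drawn from a prior $F$ with bounded support, which may be correlated. Complete information is the case of a single state. A *type* is a pair $a=(i,v_i)$, and $\mathbb E_a$ is expectation conditional on it. A strategy profile $\beta$ measurably assigns a bid vector $b_a$ to each type. It is an $\epsilon$-BNE if no type gains more than $\epsilon$ by changing her bids. Null sets are ignored throughout.

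For a function $h$ of the type, $h_i$ denotes its value at bidder $i$'s type in the current state, and $\langle h\rangle=\sum_i\mathbb E[h_i]$. The *welfare loss* of $x$ is $\lambda(x,v)=\max_y v(y)-v(x)$. We fix an upper bound $W>0$ on $\max_y v(y)$.

A function $\pi\ge0$ of the type defines the *profit-target* bids $b_a(S)=v_i(S)-\pi_a$. Under these bids, $b(x)$ equals the *excess*

$$e(x,\pi,v)=\sum_{i:\,x_i=\emptyset}\pi_i-\lambda(x,v) \tag{1}$$

up to a term that does not depend on $x$. The *core* is

$$\mathcal C=\{\pi\ge0:\ e(x,\pi,v)\le0\text{ for all }x\in X\text{, almost surely}\}.$$

Under complete information this is the usual core of the auction, written in the bidders' payoffs.

**Definition 1 (Predictable prior).** A prior is *predictable* if there are $g>0$ and a measurable assignment of a possibly empty bundle $S_a$ to each type with the following property. Almost surely, these bundles form an allocation $x^*(v)\in X$, and $\lambda(x,v)\ge g$ for all $x\ne x^*(v)$.

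Examples are split-award auctions with strong diseconomies of scale, and all priors supported close enough to a valuation profile with a unique efficient allocation.

Call a type *essential* if, conditional on it, almost surely no efficient allocation leaves her out. Let $J$ be the set of essential types. If $F$ is finite or predictable, there are $g,g'>0$ such that:

- **(P1)** Every allocation that leaves out an essential type has loss at least $g$.
- **(P2)** Every other type is left out by some efficient allocation with conditional probability at least $g'$.

Core payoffs vanish outside $J$ and are at most $W$. By (P1), the core contains $(g/n)1_J$.

**Definition 2 (Bargaining profile).** For a finite or predictable prior, let $\pi^*$ maximize $\langle 1_J\log\pi\rangle$ over $\mathcal C$. The *bargaining profile* $\beta^*$ consists of the profit-target bids of $\pi^*$.

The objective is strictly concave and upper semicontinuous on $\mathcal C$, which is a closed, bounded, convex subset of $L^2$. Hence $\pi^*$ exists and is unique. We put $\Lambda(\pi)=\langle 1_J\log(\pi^*/\pi)\rangle$, so that $\Lambda\ge0$ on $\mathcal C$.

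## 3. Related Literature

We discuss learning in auctions, equilibrium selection, and the origins of our techniques.

### 3.1. Equilibrium Learning in Auctions

Kohring et al. (2023) introduced softmax smoothing of allocations for gradient-based equilibrium computation. The standard conditions for convergence fail even in the single-item first-price auction (Bichler et al. 2023).

Bichler et al. (2026) prove global convergence of symmetric gradient play in a class of Bayesian games with scalar bids. Ahunbay et al. (2026) prove time-average near-efficiency of gradient ascent in discretized single-item auctions with complete information. Bürgermeister et al. (2026) use linear programs to bound time averages in discretized Bayesian auctions. The Bayesian results among these allow uncertain winners. Ours allow asymmetric bidders, bids on many bundles, and multiple equilibria.

### 3.2. Equilibrium Selection

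The closest dynamic result is due to Hoy et al. (2013). Their bidders report true valuations and adjust a utility target using win-or-lose information. Under behavioral axioms, including one on the order in which losers move, bids converge to an egalitarian equilibrium. Our bidders move simultaneously, learn the profit-target form itself, may hold private information, and reach a different core point in general.

Martimort and Stole (2009) study small amounts of asymmetric information as a selection device in common agency. The idea that smoothing selects the Nash product goes back to Nash (1953). Compte and Jehiel (2010) obtain a maximizer of the Nash product over the core from coalitional bargaining. The weighting of types in Definition 2 is that of Harsanyi and Selten (1972).

### 3.3. Logit Pricing and Congestion Control

Equal markups across a firm's products are a classical feature of logit demand (Anderson et al. 1992). Our natural gradient flow is a continuous-time form of a markup iteration studied by Morrow and Skerlos (2011). Nocke and Schutz (2025) construct potentials for transformed profits in pricing games.

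Algorithm 1 increases margins additively and decreases them multiplicatively. Kelly et al. (1998) connected such rules to logarithmic objectives in networks, and our potential has the same form as theirs. The link to natural gradients in auctions and the argument for Theorem 2 appear to be new.

## 4. Natural Pseudogradient Ascent

We first compute the natural gradient, then derive a simple estimate of its direction, and finally introduce a potential.

### 4.1. The Natural Gradient Scheme

Fix a profile in the smoothed auction. Let $P(x\mid v)$ be the probability of $x$ in state $v$, and let $p_i(S\mid v)$ be the probability that $x_i=S$. For a type $a$ of bidder $i$ and $S,T\in\mathcal K_i\cup\{\emptyset\}$, define

$$\bar p_a(S)=\mathbb E_a[p_i(S\mid v)],\qquad q_a=\bar p_a(\emptyset),\qquad K_a(S,T)=\frac{\mathbb E_a[p_i(S\mid v)\,p_i(T\mid v)]}{\bar p_a(S)}.$$

The Markov kernel $K_a$ describes what a bidder who received $S$ would receive if the auction were rerun with the same bids. It is reversible with respect to $\bar p_a$. Let $\tau_a(S)$ be its expected hitting time of $\emptyset$ from $S$, with $\tau_a(\emptyset)=0$.

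Natural gradient ascent (Amari 1998) multiplies each type's interim payoff gradient by the inverse Fisher information of the outcome $(v,x)$ with respect to her own bids. We use the learning rate $1/\sigma$.

**Lemma 1.** *Natural gradient ascent in the smoothed auction is the flow*

$$\dot m_a(S)=\sigma\tau_a(S)-m_a(S). \tag{2}$$

*Under complete information, $\tau_a(S)=1/q_a$ for all $S\neq\emptyset$.*

*Proof.* On nonempty bundles let $H=\mathbb E_a[\operatorname{diag}(p_i)-p_ip_i^\top]=\operatorname{diag}(\bar p_a)(I-K_a)$. The score of $b_a(S)$ is $(1\{x_i=S\}-p_i(S\mid v))/\sigma$. Hence the Fisher matrix is $H/\sigma^2$, and the gradient of the interim utility $\bar p_a\cdot m_a$ is $Hm_a/\sigma-\bar p_a$. The flow is therefore

$$\dot b_a=m_a-\sigma H^{-1}\bar p_a=m_a-\sigma(I-K_a)^{-1}\mathbf 1=m_a-\sigma\tau_a .$$

With a single state, every row of $K_a$ equals $\bar p_a$, so the hitting time is geometric. ∎

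For a finite prior, the flow does not depend on how strategies are parametrized. Natural gradient ascent on the weights of a policy network induces (2) as long as the Jacobian of all its bids with respect to the weights has full row rank.

### 4.2. One-Bit Pseudogradients

Replacing $\tau_a(S)$ by $1/q_a$ in (2) and multiplying by $q_a$ gives the direction $\sigma-q_am_a(S)$. The replacement is exact under complete information. It is accurate whenever a bidder is nearly certain of her bundle (Lemma 2 below). To estimate the new direction, a bidder only needs to know whether she lost.

> **Algorithm 1: Natural Pseudogradient Ascent**
>
> **Input:** bounded initial margins $m^0$, parameter $\sigma>0$, an even number of rounds $T\ge4$, step size $\eta=T^{-1/2}$.
>
> **for** $t=0,\dots,T-1$ and all types $a$ simultaneously **do**
>
> 1. Observe $\ell_a^t\in[0,1]$ whose mean, given the past, is the current probability $q_a$ of being left out.
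> 2. Set $m_a^{t+1}(S)=(1-\eta\ell_a^t)\,m_a^t(S)+\eta\sigma$ for all $S\ne\emptyset$.

The auction may be smoothed or exact. The observations must be jointly measurable and may be dependent across types. For example, $\ell_a^t$ can indicate a loss against one sampled profile of opponents. Under complete information, a round is then a single auction.

### 4.3. The Potential

Let $\Gamma(\pi,v)=\sigma\log\sum_x\exp(e(x,\pi,v)/\sigma)$ for the smoothed auction, and let $\Gamma(\pi,v)=\max_x e(x,\pi,v)$ for the exact auction. In both cases $\Gamma$ is convex in $\pi$, and $\Gamma\ge\max_x e\ge0$ for $\pi\ge 0$. Put

$$G(\pi)=\mathbb E[\Gamma(\pi,v)],\qquad \Phi(\pi)=\sigma\langle\log\pi\rangle-G(\pi).$$

Arbitrary margins can be written as $m_a(S)=\pi_a+z_a(S)$ for $S\ne\emptyset$, with $z_a(\emptyset)=0$. Let $G_z$ be defined like $G$, with $e(x,\pi,v)-z(x)$ in place of the excess. By (1), in each state the probabilities of being left out form a subgradient of the integrand of $G_z$ at $\pi$. Thus, for all bounded $\pi'$,

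$$G_z(\pi')\ge G_z(\pi)+\langle q(\pi'-\pi)\rangle,\qquad |G_z-G|\le\langle\|z\|_\infty\rangle. \tag{3}$$

Let $c=n+\log|X|$ and $\Pi=W+\sigma(2+\log|X|)$. With $k$ items, $\log|X|\le k\log(n+1)$.

**Proposition 1.** *Consider either auction.*

*(a) For every prior, $\Phi$ has a unique maximizer $\hat\pi$ among bounded $\pi\ge0$. It satisfies $\sigma\le\hat\pi\le\Pi$, $G(\hat\pi)\le c\sigma$, and*

$$G(\pi)-G(\hat\pi)\ge\langle(\sigma/\hat\pi)(\pi-\hat\pi)\rangle\quad\text{for all bounded }\pi\ge0. \tag{4}$$

*(b) If the prior is finite or predictable, then $\hat\pi\to\pi^*$ in $L^2$ as $\sigma\to0$.*

The proof is in the appendix. We write $\beta^\sigma$ for the profit-target bids of $\hat\pi$ in the auction under consideration.

## 5. Convergence

### 5.1. Complete Information

**Theorem 1.** *Under complete information, for all valuations and every $\sigma>0$:*

*(a) The profile $\beta^\sigma$ is the only pure Nash equilibrium of the smoothed auction, and the only profile at which all payoff gradients vanish.*

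*(b) From any initial bids, natural gradient ascent exists for all time and satisfies $\|\beta^t-\beta^\sigma\|=O(\sqrt{1+t}\,e^{-t/2})$.*

*(c) The expected welfare loss at $\beta^\sigma$ is at most $c\sigma$, and $\beta^\sigma\to\beta^*$ as $\sigma\to0$.*

*Proof.* (a) By Lemma 1, the gradients vanish exactly when $m_i(S)=\sigma/q_i$ for all $i$ and $S$. This says that the bids are profit-target bids with $\nabla\Phi=0$. So $\beta^\sigma$ is the only stationary profile and the only candidate for a pure equilibrium.

Fix the opponents at $\beta^\sigma$. There are constants $w_S>0$ such that

$$p_i(S)=\frac{w_Se^{-m_i(S)/\sigma}}{1+\sum_{T\in\mathcal K_i}w_Te^{-m_i(T)/\sigma}}.$$

At $\beta^\sigma$, bidder $i$ earns $u=(1-q_i)\hat\pi_i=\hat\pi_i-\sigma$. Margins $m_i$ earn at most $u$ if and only if

$$\sum_{S\in\mathcal K_i}w_Se^{-m_i(S)/\sigma}(m_i(S)-u)\le u.$$

Each summand is largest at $m_i(S)=u+\sigma=\hat\pi_i$, and at those margins equality holds. Hence $\beta^\sigma$ is an equilibrium.

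(b) Along the solution, define $\pi_i(t)$ by $\dot\pi_i=\sigma/q_i-\pi_i$ and $\pi_i(0)=\sigma$. Then $\pi_i\ge\sigma$. By (2),

$$m_i(S)=\pi_i+e^{-t}z_i(S),\qquad\text{where } z_i(S)=m_i^0(S)-\sigma .$$

Let $B=\max_{i,S}|z_i(S)|$ and $\Phi_t=\sigma\sum_i\log\pi_i-G_{e^{-t}z}$. Both $|\Phi_t-\Phi|$ and $|\partial_t\Phi_t|$ are at most $nBe^{-t}$.

Put $r_i=\pi_iq_i/\sigma$. Since $\partial\Phi_t/\partial\pi_i=\sigma/\pi_i-q_i$,

$$\frac d{dt}\Phi_t(\pi)\ge\sigma\sum_i\Big(r_i+\frac1{r_i}-2\Big)-nBe^{-t}.$$

Applying $\log y\le y-1$ twice gives $\log(\hat\pi_i/\pi_i)\le q_i\hat\pi_i/\sigma+1/r_i-2$. Together with (3), this yields

$$\Phi_t(\hat\pi)-\Phi_t(\pi)\le\sum_i\Big(\sigma\log\frac{\hat\pi_i}{\pi_i}-q_i(\hat\pi_i-\pi_i)\Big)\le\sigma\sum_i\Big(r_i+\frac1{r_i}-2\Big).$$

Therefore $E(t)=\Phi(\hat\pi)-\Phi_t(\pi(t))$ satisfies $\dot E\le-E+2nBe^{-t}$, and

$$\Phi(\hat\pi)-\Phi(\pi(t))\le\big(E(0)+nB(2t+1)\big)e^{-t}.$$

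The empty allocation shows that $G(\pi)\ge\sum_i\pi_i-W$. Thus $\pi(t)$ stays in a compact subset of the positive orthant, and the solution exists for all time. On a compact convex set containing the trajectory and $\hat\pi$, the function $\Phi$ is strongly concave. This gives the rate.

(c) Let $L$ be the expected loss and $\mathrm{Ent}$ the entropy of the allocation at $\beta^\sigma$. Since $q_i\hat\pi_i=\sigma$,

$$0\le G(\hat\pi)=\sum_xP(x)\,e(x,\hat\pi,v)+\sigma\,\mathrm{Ent}=n\sigma-L+\sigma\,\mathrm{Ent}.$$

Hence $L\le c\sigma$. The last claim is Proposition 1(b). ∎

### 5.2. Private Information

With private information, $\tau_a(S)$ depends on $S$. The flow no longer preserves profit-target bids, and the preceding proof does not apply. We use an exact identity for the probability of the efficient allocation instead.

For a finite predictable prior, let $\mathcal E$ be the set of profiles with $b(x^*(v))>b(x)$ in every state and for every $x\ne x^*(v)$. This open convex cone contains truthful bidding. Its closure contains every profile at which the exact auction is efficient.

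**Theorem 2.** *Let the prior be finite and predictable, and let $\beta^0\in\mathcal E$. There are $\sigma_0,C_0>0$, depending only on the auction, the prior and $\beta^0$, such that for all $\sigma\le\sigma_0$ natural gradient ascent from $\beta^0$ exists for all time, stays in $\mathcal E$, and satisfies*

$$\|\beta^t-\beta^*\|_\infty\le C_0\Big(e^{-t/2}+\sqrt{\sigma\log(1/\sigma)}\Big)\qquad\text{for all }t\ge0.$$

*Proof.* Constants in $O(\cdot)$ are independent of $\sigma$ and $t$. Let $\phi$ be the smallest probability of a state, and let $B=\max_{a,S}|m_a^0(S)|$. Define

$$N=\mathbb E[-\log P(x^*(v)\mid v)],\qquad L=\mathbb E\sum_xP(x\mid v)\lambda(x,v),\qquad \vartheta_a=\tau_a(S_a)-\bar p_a\cdot\tau_a,$$

and let $\mathrm{Ent}$ be the expected entropy of $P(\cdot\mid v)$.

*Step 1: an identity.* Differentiating the softmax and using (2), we get

$$\dot N=\frac1\sigma\,\mathbb E\sum_xP(x\mid v)\big(\dot m(x^*)-\dot m(x)\big)=\langle\vartheta\rangle-\frac1\sigma\,\mathbb E\sum_xP(x\mid v)\big(m(x^*)-m(x)\big).$$

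Moreover, $m(x^*)-m(x)=\lambda(x,v)-\sigma\log\big(P(x^*\mid v)/P(x\mid v)\big)$. Hence

$$\dot N=\langle\vartheta\rangle-L/\sigma+\mathrm{Ent}-N. \tag{5}$$

Hitting times can be exponentially large in $1/\sigma$. The next lemma, proved in the appendix, shows that $\vartheta$ is nevertheless bounded above.

**Lemma 2.** *Suppose that $P(x^*(v)\mid v)\ge1-\varepsilon$ in every state, where $\varepsilon\le1/2$. Then $|q_a\tau_a(S)-1|\le2\varepsilon$ for all $a$ and all $S\ne\emptyset$. Furthermore, $\vartheta_a\le1+2\varepsilon$ for $a\in J$, and $\vartheta_a\le0$ for $a\notin J$.*

*Step 2: the flow stays in $\mathcal E$.* Put

$$A=2(2n+\log|X|+1)/g,\qquad\varepsilon=A\sigma/\phi .$$

Since $\beta^0\in\mathcal E$, the value $N(0)$ is exponentially small in $1/\sigma$. Choose $\sigma_0\le 1/2$ so that $N(0)<A\sigma$ and $\varepsilon\le1/(8n)$ for all $\sigma\le\sigma_0$.

Whenever $N\le A\sigma$, every state satisfies $1-P(x^*\mid v)\le-\log P(x^*\mid v)\le\varepsilon$. Then Lemma 2 applies, and $L\ge g\,\mathbb E[1-P(x^*\mid v)]\ge gN/2$. At $N=A\sigma$, identity (5) therefore gives

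$$\dot N\le2n-gA/2+\log|X|=-1.$$

So $N\le A\sigma$ for as long as the solution exists. In particular $P(x^*\mid v)>1/2$ in every state, which implies $\beta^t\in\mathcal E$.

*Step 3: margins are close to core payoffs.* Define $\pi_a(t)$ by $\dot\pi_a=\sigma/q_a-\pi_a$ and $\pi_a(0)=0$. Let $M(t)=\max_a\pi_a(t)$. Integrating (2) and using Lemma 2,

$$|m_a(S)-\pi_a|\le Be^{-t}+2\varepsilon M\qquad(S\ne\emptyset). \tag{6}$$

For $a\notin J$ we have $S_a=\emptyset$, so $q_a\ge1/2$ and $\pi_a\le2\sigma$. The inequality $b(x^*)\ge b(x)$ is equivalent to $m(x^*)-m(x)\le\lambda(x,v)$. Substituting (6), we obtain

$$\sum_{i:\;x_i=\emptyset\ne x_i^*}\pi_i\le\lambda(x,v)+\zeta,\qquad\text{where }\zeta=2n(\sigma+Be^{-t}+2\varepsilon M). \tag{7}$$

Taking the empty allocation gives $M\le W+\zeta$. As $4n\varepsilon\le1/2$, it follows that $M\le2W+4n(\sigma+B)$. The margins are thus bounded, the solution exists for all time, and $\zeta=O(\sigma+e^{-t})$.

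Since $\lambda(x,v)\ge g$ for $x\ne x^*$, inequality (7) shows that

$$\tilde\pi=\frac{1_J\,\pi}{1+\zeta/g}\in\mathcal C .$$

*Step 4: the Nash product approaches its maximum.* Because $\pi^*\in\mathcal C$, we have $L\ge\langle q\pi^*\rangle$. Step 2 gives $\mathrm{Ent}\le\varepsilon(1+\log(|X|/\varepsilon))$. Hence $2n\varepsilon+\mathrm{Ent}\le\omega$ for a number $\omega=O(\sigma\log(1/\sigma))$ independent of $t$. For $t>0$, identity (5) and Lemma 2 yield

$$\frac d{dt}\big(\Lambda(\pi)+N\big)\le\Big\langle1_J\Big(2-\frac\sigma{q\pi}-\frac{q\pi^*}\sigma\Big)\Big\rangle-N+\omega\le-\big(\Lambda(\pi)+N\big)+\omega .$$

The second inequality applies $1-y\le-\log y$ to each of the two fractions, whose product is $\pi^*/\pi$.

For $a\in J$ we have $q_a\le\varepsilon$, so $\pi_a(1)\ge(1-e^{-1})\phi/A$. Thus $\Lambda(\pi)+N$ is bounded above by a constant at $t=1$. For $t\ge1$ we conclude that

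$$\Lambda(\tilde\pi)\le\Lambda(\pi)+n\zeta/g\le O\big(e^{-t}+\sigma\log(1/\sigma)\big).$$

On $\mathcal C$, the function $\Lambda$ is strongly convex with modulus $\phi/W^2$ and attains its minimum $0$ at $\pi^*$. So $\|\tilde\pi-\pi^*\|_\infty^2\le2W^2\Lambda(\tilde\pi)/\phi$. Together with $\|\pi-\tilde\pi\|_\infty=O(\zeta)$ and (6), this proves the bound for $t\ge1$. For $t\le1$ it follows from boundedness of the margins. ∎

### 5.3. Arbitrary Priors and Initial Bids

**Theorem 3.** *Run Algorithm 1 in the smoothed or the exact auction, with any bounded prior and any initial margins satisfying $|m_a^0(S)-\sigma|\le B$. Then*

$$\mathbb E\big\langle\|\beta^T-\beta^\sigma\|_\infty\big\rangle\le Q\,T^{-1/4},$$

*where the norm is taken over bundles and $Q$ is bounded by a fixed polynomial in $n$, $\Pi$, $B$ and $1/\sigma$. If the prior is finite or predictable, then $\beta^\sigma\to\beta^*$ in $L^2$ as $\sigma\to0$.*

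The rate does not depend on the number of types, and it depends on $X$ only through $\log|X|$.

*Proof.* Let $z_a(S)=m_a^0(S)-\sigma$. Then $m_a^t(S)=\pi_a^t+\rho_a^tz_a(S)$, where $\pi^0=\sigma$, $\rho^0=1$ and

$$\pi^{t+1}=(1-\eta\ell^t)\pi^t+\eta\sigma,\qquad\rho^{t+1}=(1-\eta\ell^t)\rho^t .$$

We have $\pi^t\ge\sigma$ and $0<\rho^t\le1$. The ratio $\pi^t/\rho^t$ grows by at least $\eta\sigma$ per round, so

$$\rho^t\le\pi^t/(\eta\sigma t). \tag{8}$$

Consider the divergence $D=\pi-\hat\pi-\hat\pi\log(\pi/\hat\pi)$. The bounds $1-1/y\le\log y\le2(\sqrt y-1)$ and $\log y\le y/2$ give

$$(\sqrt\pi-\sqrt{\hat\pi})^2\le D\le(\pi-\hat\pi)^2/\pi,\qquad\pi\le2D+2\hat\pi. \tag{9}$$

Write $\pi^{t+1}=\pi^t(1+\eta y)$ with $y=\sigma/\pi^t-\ell^t\in[-1,1]$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$D^{t+1}\le D^t+\eta(\pi^t-\hat\pi)y+\eta^2\Pi .$$

Given the past, $y$ has mean $\sigma/\pi^t-q$. By (3) and (4),

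$$\langle q(\pi^t-\hat\pi)\rangle\ge G(\pi^t)-G(\hat\pi)-2B\langle\rho^t\rangle\ge\langle(\sigma/\hat\pi)(\pi^t-\hat\pi)\rangle-2B\langle\rho^t\rangle .$$

Put $\mu=\sigma/\Pi$. By (9), $(\pi-\hat\pi)(\sigma/\pi-\sigma/\hat\pi)\le-\mu D$. Hence $d_t=\mathbb E\langle D^t\rangle$ satisfies

$$d_{t+1}\le(1-\eta\mu)d_t+\eta^2n\Pi+2\eta B\,\mathbb E\langle\rho^t\rangle. \tag{10}$$

We use (10) twice. First, $\langle\rho^t\rangle\le n$ and $d_0\le n\Pi^2/\sigma$ give $d_t\le\bar d:=2n\Pi(\Pi+B)/\sigma$ for all $t$. By (9), $\mathbb E\langle\pi^t\rangle\le3\bar d$. By (8), $\mathbb E\langle\rho^t\rangle\le6\bar d/(\sigma\sqrt T)$ for $t\ge T/2$.

Second, iterating (10) from $T/2$ to $T$ gives

$$d_T\le\bar d\,e^{-\mu\sqrt T/2}+\frac{n\Pi+12B\bar d/\sigma}{\mu\sqrt T}\le\frac{3\bar d\,(1+4B/\sigma)}{\mu\sqrt T}.$$

By (9) and the Cauchy-Schwarz inequality, $\mathbb E\langle|\pi^T-\hat\pi|\rangle\le\sqrt{8\bar d\,d_T}$. Adding $B\,\mathbb E\langle\rho^T\rangle$ proves the rate. The last claim is Proposition 1(b). ∎

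## 6. Results on Equilibrium Selection

We now study $\beta^*$ in the exact auction. In each setting below, some allocation $x^*$ is efficient in all states, and ties are resolved in its favor.

### 6.1. Certification of BNE

**Proposition 2.** *(a) Under complete information, $\beta^*$ is a Nash equilibrium.*

*(b) Let $F$ be predictable with a constant efficient allocation $x^*$, and let it have the same null sets as the product of its marginals. Suppose that each difference $v_i(S)-v_i(x_i^*)$ with $S\in\mathcal K_i$ varies by at most $\delta$ across types. Then, at $\beta^*$, all types of a winner pay the same price, and no bidder can gain more than $(n-1)\delta$ in any state. In particular, $\beta^*$ is an $(n-1)\delta$-BNE.*

*(c) Suppose in addition that each bidder has one bundle and that $F$ is finite with smallest state probability $\phi$. If $(n-1)\delta\le\phi\min_{a\in J}\pi_a^*$, then $\beta^*$ is an exact BNE.*

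Part (a) is a case of the construction of Bernheim and Whinston (1986).

*Proof.* All excesses at $\pi^*$ are nonpositive and that of $x^*$ is zero. So $x^*$ is chosen, and each bidder earns $\pi_i^*$. Let $x$ be any allocation that leaves out $i$. If a deviation wins her $S$ at price $b'$ in an allocation $y$, then

$$b(y)-b_i(S)+b'\ge b(x)=b(x^*)+e(x,\pi^*,v)\ge b(y)+e(x,\pi^*,v).$$

Her gain is therefore at most $-e(x,\pi^*,v)$. For an inessential bidder we can take $x$ efficient, so she gains nothing.

(a) Since $\pi_i^*$ cannot be increased within the core, each essential bidder is left out by some $x$ with zero excess.

(b) Let $s_i=v_i(x_i^*)-\pi_i^*$ be the price. Then

$$e(x,\pi^*,v)=\sum_{j:\,x_j\ne\emptyset}\big(v_j(x_j)-v_j(x_j^*)\big)-\sum_{j:\,x_j=\emptyset}s_j .$$

Each term depends on a different bidder's type. By the assumption on null sets, the essential supremum of this expression can be taken term by term. Replacing $s_i$ by its essential infimum thus keeps the payoffs in the core and weakly raises them. By optimality, $s_i$ is constant.

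A winner's price cannot be lowered further, so she is left out by some $x$ whose excess has essential supremum zero. That excess varies by at most $(n-1)\delta$, which proves the bound.

(c) A winner can gain only by lowering her bid. She then loses against the profile of opponents at which this excess is zero, and that profile has conditional probability at least $\phi$. Her payoff is at most $(1-\phi)(\pi_a^*+(n-1)\delta)\le\pi_a^*$. ∎

The tie rule plays no role along the trajectories of Theorem 2. For a profile in $\mathcal E$ within distance $\zeta$ of $\beta^*$, the same argument gives the bounds in (a) and (b) up to an additional $2n\zeta$, under any tie rule.

### 6.2. Two Bidders and the Split-Award Auction

Call a pure equilibrium *pooling* if the allocation and the winning bids are the same in all states. Under complete information, every pure equilibrium is pooling.

**Proposition 3.** *With two bidders, the payoffs of every pooling equilibrium lie in $\mathcal C$. Hence, under complete information, any pure equilibrium that payoff-dominates all pure equilibria has payoffs $\pi^*$.*

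*Proof.* Let $R\ge0$ be the revenue and let $u_1,u_2\ge0$ be the payoffs. Then $u_1+u_2+R\le\max_yv(y)$, which gives the core constraint of the empty allocation. If $x$ serves only bidder $j$, she can win $x_j$ by bidding slightly more than $R$ on it and sufficiently low amounts elsewhere. So $u_j\ge v(x)-R$, and the other bidder's payoff is at most $\lambda(x,v)$. Finally, $\pi^*$ is Pareto-maximal in $\mathcal C$ and is an equilibrium payoff by Proposition 2(a). ∎

In the split-award auction (Anton and Yao 1992), supplier $i$ has cost $\theta_i$ for a whole contract and $C\theta_i$ for half of it. The costs are independent draws from a distribution whose support has minimum $\underline\theta>0$ and maximum $\bar\theta$. Assume $0<C\bar\theta<s^*$, where $s^*=(1-C)\underline\theta$. The buyer chooses the cheapest award, subject to a reserve price $r>2s^*$. This is our model with values $r-\theta_i$ and $r/2-C\theta_i$.

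**Corollary 1.** *In the bargaining profile, a supplier with cost $\theta$ asks $s^*$ for half the contract and $s^*+(1-C)\theta$ for all of it. Every type earns at least as much as in any pooling equilibrium. The profile is an exact BNE if*

$$(y-C\bar\theta)\Pr[(1-C)\theta\ge y]\le s^*-C\bar\theta\qquad\text{for all }y\ge s^*. \tag{11}$$

*Proof.* A sole award to $j$ has loss $(1-C)\theta_j-C\theta_i\ge s^*-C\bar\theta>0$, and making no award has loss at least $r-2C\bar\theta>0$. So the prior is predictable. The core constraints reduce to $\pi_i\le s^*-C\theta_i$. Thus the core has a greatest element, which is $\pi^*$, and Proposition 3 gives dominance.

Suppose a supplier with cost $\theta$ deviates to the prices $s$ for half and $p$ for the whole. Put $y=\min(s,p-s^*)$. She receives an award only if $y\le(1-C)\theta_j$. Her profit is then $y-C\theta$ from a split, or $y+s^*-\theta\le y-C\theta$ from a sole award. For $y<s^*$ she cannot gain. For $y\ge s^*$, condition (11) remains true when $\bar\theta$ is replaced by her lower cost, so she cannot gain either. ∎

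Bichler et al. (2020) use uniform costs on $[1,1.4]$ and $C=0.3$. With $y=0.7+0.28w$ and $w\in[0,1]$, condition (11) reads $1-w^2\le1$. So $\beta^*$ is the payoff-dominant pooling BNE, with the ex-ante utility $0.34$ listed in their Table 9. By Theorem 3, Algorithm 1 approaches it on the full continuum of types as $T\to\infty$ and then $\sigma\to0$. This holds even when the algorithm starts at the inefficient winner-takes-all equilibrium.

Theorem 2 applies as well if bid functions are constant on each of $k$ equal cost intervals. By independence and linearity in costs, this game has the same utilities and Fisher matrices as the finite game on the interval midpoints. Its bargaining profile is within $0.28/k$ of $\beta^*$.

### 6.3. Failure of Payoff Dominance

**Proposition 4.** *There is an auction with three bidders and two items in which a payoff-dominant pure equilibrium exists and has payoffs different from $\pi^*$.*

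*Proof.* Bidder $i\in\{1,2\}$ bids on item $i$ and on the pair, and values both at $1$. Bidder 3 bids on the pair and values it at $3$. Then $\pi^*=(0,0,1)$.

It is also an equilibrium for everyone to bid $1$ on the pair and for bidders 1 and 2 to bid $0$ on their items. The payoffs are $(0,0,2)$. In every pure equilibrium bidder 3 wins, since otherwise revenue is at most $2$ and she would outbid it. She pays at least $1$, since otherwise bidder 1 would buy the pair. So $(0,0,2)$ is payoff-dominant. ∎

By Theorem 1, for small $\sigma$ natural gradient ascent misses these payoffs from every starting point.

### 6.4. Failure of Euclidean Gradient Ascent

**Proposition 5.** *There is a complete-information auction with seven bidders such that, for all small $\sigma$, Euclidean gradient ascent on the bids in the smoothed auction converges only from a Lebesgue-null set of initial bids.*

*Proof.* Index the bidders by $\mathbb Z_7$ and take items $\alpha_i,\gamma_i$. Bidder $i$ values $A_i=\{\alpha_i,\gamma_i\}$ at $3$. She values each of the two extensions $A_i\cup\{\alpha_{i-1}\}$ and $A_i\cup\{\gamma_{i-2}\}$ at $4$. All disjoint assignments are feasible.

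An allocation that leaves out $k$ bidders contains $l\le2k$ extensions and has loss $3k-l$. Let $x^{(i)}$ leave out only $i$ and give her two items to $i+1$ and $i+2$. It has loss $1$, so $\pi^*=\mathbf 1$.

By symmetry, all $\hat\pi_i$ are equal. Put $y=e^{(\hat\pi_i-1)/\sigma}$. At $\beta^\sigma$,

$$P(x)/P(x^*)=y^ke^{-(2k-l)/\sigma}.$$

As $\sigma\to0$ we have $q_i=\sigma/\hat\pi_i\to0$. Hence $P(x^*)\to1$ and $y\to0$. It follows that $P(x^{(i)}\mid x_i=\emptyset)\to1$.

Let $u_i$ be the expected payoff. Euclidean gradient ascent is $\sigma\dot m_i(S)=p_i(S)(\sigma+u_i-m_i(S))$. At $\beta^\sigma$ the bracket vanishes, and $q_i\hat\pi_i=\sigma$ gives

$$\frac{\partial u_i}{\partial m_j(T)}=1\{i=j\}\,p_i(T)+P(x_j=T\mid x_i=\emptyset)-p_j(T).$$

Therefore $\sigma$ times the Jacobian converges as $\sigma\to0$. In the limit, the rows of the extensions are zero, and the block of the bundles $A_i$ is $-(I+Z+Z^2)$, where $Z$ is the cyclic shift. This block has an eigenvalue with real part

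$$-1-\cos(4\pi/7)-\cos(8\pi/7)>0.12 .$$

So $\beta^\sigma$ is linearly unstable for small $\sigma$.

A convergent trajectory must converge to a stationary profile, which is $\beta^\sigma$ by Theorem 1(a). The vector field is smooth and has linear growth, so its time-one map is a diffeomorphism. We use the center-stable manifold theorem (Shub 1987, Theorem III.7): at a fixed point with an eigenvalue of modulus above one, the points whose forward orbits stay in a small neighborhood lie in a $C^1$ submanifold of positive codimension. All convergent initial bids lie in countably many preimages of this submanifold, and these form a null set. ∎

## 7. Conclusions

Natural gradient learning in first-price combinatorial auctions leads bidders to profit-target bids and selects the targets that maximize the Nash product over the core. Under complete information this holds for all valuations and all initial bids. It extends to correlated private information when bidders know their efficient bundles. If the core has a greatest element, as in the split-award auction, bargaining selects that element, which agrees with the payoff-dominant outcome observed by Bichler et al. (2020). In general the two principles differ.

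It remains open what gradient dynamics select when the efficient bundles are uncertain, and whether the Gaussian perturbations of NPGA select the same core point as softmax smoothing.

## Appendix: Additional Proofs

**Proof of Proposition 1.** (a) Consider the integrand $\sigma\sum_i\log\pi_i-\Gamma(\pi,v)$ in a fixed state. Since $\Gamma$ is 1-Lipschitz in each coordinate, the integrand increases in $\pi_i$ on $(0,\sigma)$.

If $\pi_i>\Pi$, every allocation that serves $i$ has total bid below $-\sigma\log|X|$, while the empty allocation has total bid $0$. Bidder $i$ is then left out with probability at least $1/2>\sigma/\pi_i$, so the integrand decreases in $\pi_i$.

Truncation to $[\sigma,\Pi]$ therefore improves any $\pi$ that leaves this range. The set $\{\sigma\le\pi\le\Pi\}$ is weakly compact in $L^2$, and $\Phi$ is continuous and strictly concave on it. So $\hat\pi$ exists and is unique.

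For $s\in(0,1)$, optimality and convexity of $G$ give

$$\sigma\big\langle\log\big(1+s(\pi-\hat\pi)/\hat\pi\big)\big\rangle\le s\big(G(\pi)-G(\hat\pi)\big).$$

Dividing by $s$ and letting $s\to0$ yields (4). Taking $\pi=0$ gives $G(\hat\pi)\le G(0)+n\sigma\le c\sigma$.

(b) If an efficient allocation leaves out $i$, then $\Gamma(\hat\pi,v)\ge\hat\pi_i$. By (P2) and part (a),

$$\langle1_{J^c}\hat\pi\rangle\le nc\sigma/g'. \tag{12}$$

Fix $\xi\in(0,1)$. Let $\pi'=(1-\xi)\pi^*$ on $J$ and $\pi'=\min(\hat\pi,\sqrt\sigma)$ elsewhere. If $x$ leaves out an essential type, (P1) gives

$$e(x,\pi',v)\le-\xi g+n\sqrt\sigma\le-\xi g/2$$

for small $\sigma$. For every other $x$ we have $e(x,\pi',v)\le e(x,\hat\pi,v)$. Since $\Gamma(\hat\pi,v)\ge0$, both auctions satisfy

$$G(\pi')\le G(\hat\pi)+\sigma|X|e^{-\xi g/(2\sigma)}.$$

Outside $J$ we have $\log(\hat\pi/\pi')\le\hat\pi/\sqrt\sigma$. Thus $\Phi(\hat\pi)\ge\Phi(\pi')$ and (12) imply $\Lambda(\hat\pi)\le-n\log(1-\xi)+o(1)$. As $\xi$ was arbitrary, $\limsup_{\sigma\to0}\Lambda(\hat\pi)\le0$.

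Take any sequence $\sigma\to0$ and pass to a subsequence along which $\hat\pi$ converges weakly in $L^2$. The functional $\mathbb E\max_xe(x,\cdot,v)$ is convex and continuous, and its value at $\hat\pi$ is at most $c\sigma$. So the weak limit lies in $\mathcal C$.

On uniformly bounded nonnegative functions, $\Lambda$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous, and $\liminf\Lambda((\hat\pi+\pi^*)/2)\ge0$. On the other hand, strong convexity of $-\log$ on $(0,\Pi]$ gives

$$\Lambda\Big(\frac{\hat\pi+\pi^*}2\Big)\le\frac12\Lambda(\hat\pi)-\frac{\langle1_J(\hat\pi-\pi^*)^2\rangle}{8\Pi^2}.$$

Hence $\hat\pi\to\pi^*$ in $L^2$ on $J$ along the subsequence, and so along the whole sequence. Outside $J$, convergence follows from (12) and $\hat\pi\le\Pi$. ∎

**Proof of Lemma 2.** We drop the index $a$ from $K$, $\bar p$, $q$ and $\tau$, and work on $\mathcal K_i\cup\{\emptyset\}$. For a bundle $R$, let $h_R$ be the expected hitting time of $R$, so that $\tau=h_\emptyset$. We have $(I-K)h_R=1$ outside $R$, and $\bar p\cdot(I-K)h_R=0$ because $\bar p$ is stationary. Hence

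$$\bar p(S)\,\big((I-K)h_R\big)(S)=\bar p(S)-1\{S=R\}\qquad\text{for all }S. \tag{13}$$

Let $\tau^+=1+K\tau$. It equals $\tau$ on nonempty bundles, and (13) gives $\tau^+(\emptyset)=1/q$. By hypothesis, every row of $K$ puts mass at least $1-\varepsilon$ on $S_a$. Since $0\le\tau\le\max\tau^+$, any two entries of $\tau^+$ differ by at most $\varepsilon\max\tau^+$. Thus $1-\varepsilon\le q\tau(S)\le1/(1-\varepsilon)$ for $S\ne\emptyset$, which proves the first claim.

If $a\notin J$, then $S_a=\emptyset$ and $\vartheta_a=-\bar p\cdot\tau\le0$. Otherwise let $h=h_{S_a}$. By reversibility, the form $(y,z)\mapsto\sum_S\bar p(S)\,y(S)\,((I-K)z)(S)$ is symmetric. Evaluating it at $(\tau,h)$ and at $(h,\tau)$ with (13) gives

$$\bar p\cdot\tau-\tau(S_a)=\bar p\cdot h-h(\emptyset).$$

Therefore $\vartheta_a\le h(\emptyset)$. Each step of the chain reaches $S_a$ with probability at least $1-\varepsilon$, so $h(\emptyset)\le1/(1-\varepsilon)\le1+2\varepsilon$. ∎
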